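# Sharp Conditions and Optimal Bounds for Neuron Utilization in Multiplicatively Biased Competitive Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— A theorem of Choy and Siu states that every neuron of a multiplicatively biased competitive learning (MBCL) model wins infinitely often when the inputs are independent with a Lipschitz density of bounded support. We strengthen the conclusion and remove these input assumptions. Suppose that a win never moves the winner away from the input, and raises its bias by an amount bounded below whenever the two are not close. For stationary ergodic inputs, all $N$ neurons then win infinitely often from every initial state if and only if the input law has at least $N$ support points. If inputs, weights and bias increments are also bounded, every neuron wins a positive fraction of the inputs. For bounded runs of a family containing the frequency sensitive and distortion sensitive rules, with independent inputs or vanishing steps, we bound this fraction explicitly. No dimension-free constant factor can improve the bound. For bounded densities in $\Re^K$ it has the optimal order $N^{-1-\sigma/K}$, where $\sigma$ is an exponent of the rule. The same exponent determines exactly which nonincreasing learning rates utilize all neurons on every bounded input sequence with at least $N$ accumulation points. We also show that the earlier theorem needs a uniformity hypothesis on the bias increments.**

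***Index Terms*— Multiplicatively biased competitive learning, neuron underutilization problem, vector quantization, winning frequency.**

## I. Introduction

A competitive learning (CL) model maintains $N$ neurons, each with a weight vector in $\Re^K$. At each step an input $\mathbf x(t)$ is presented and one neuron is declared the winner. Its weight vector is pulled toward the input, usually by Grossberg's rule [2]

$$\mathbf w(t+1)=\mathbf w(t)+\alpha(t)(\mathbf x(t)-\mathbf w(t)),\qquad 0\le\alpha(t)\le1. \tag{1}$$

If the winner is simply the nearest neuron, a badly placed neuron may never win [3]. The MBCL counters this by multiplying each distance by a factor that grows as the neuron wins. Its instances include frequency sensitive competitive learning (FSCL1) [4] and distortion sensitive competitive learning (DSCL) [5].

The main theorem of Choy and Siu [1] states that every neuron of an MBCL wins infinitely often with probability one (w.p. 1). It assumes independent, identically distributed (i.i.d.) inputs with a Lipschitz density of bounded support, and it gives no rate. Its authors ask for weaker assumptions on the density and on the bias update. They also name two rules that it does not cover: distortion equalized competitive learning (DECL) [6] and a second frequency sensitive rule (FSCL2) [7].

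The objective of this paper is to determine when, and how often, each neuron wins. Under three conditions on the rule, we show that a stationary ergodic input needs only $N$ support points, and that in a bounded run the number of wins of each neuron then grows linearly. For a family containing the FSCL1 and the DSCL we find the optimal worst-case order of the winning frequency over bounded densities. We also obtain a positive frequency for the DECL in bounded runs with more than $N$ support points, and we show that the FSCL2 can leave a neuron unused.

Section II defines our measure of utilization and reviews earlier work. Section III states and proves the theorems and discusses their limits. Section IV concludes. The lemmas, the extremal examples and three extensions are proved in the appendices.

## II. Neuron Underutilization Problem

### A. Definition

*Definition 1:* Let $n_i(t)$ be the number of steps $s<t$ won by neuron $i$. As in [1], the neuron is *underutilized* if $n_i(t)$ is bounded. Its *share* is

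$$f_i=\liminf_{t\to\infty}\frac{n_i(t)}{t}.\qquad\square$$

### B. Implications of a Zero Share

One reason to avoid underutilization is that the learned weights should not depend on their initial values [1], [8]. Infinitely many wins do not ensure this. Under (1), the initial weight enters $\mathbf w_i(t)$ with coefficient $\prod(1-\alpha(s))$, where the product runs over the wins of neuron $i$. If $\alpha(s)=1/(s+2)$ and the neuron wins only when $s$ is a power of two, this coefficient stays bounded away from zero. A positive share excludes such behavior for every nonincreasing, nonsummable learning rate, as the proof of Corollary 2 shows.

### C. Approaches in Avoiding Neuron Underutilization

*1) Additive biases and constraints:* DeSieno's conscience [9] adds a frequency-dependent term to the distance. Han and Zhong [10] analyze additive biases for routing in mixtures of experts, and give an approximate balancing guarantee for fixed scores. Banerjee and Ghosh [11] impose balanced cluster sizes as a constraint. For unbiased competition, Dasgupta *et al.* [12] prove convergence of online $k$-means under conditions that make each center learn enough.

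*2) Multiplicative biases:* Galanopoulos and Ahalt [13] study the codeword distribution of the FSCL in one dimension. Galanopoulos *et al.* [14] study its final phase through a diffusion approximation. The closest result to ours is [1, Theorem 1]. We know of no earlier lower bound on the share in an MBCL that holds from an arbitrary initial state.

We take from [1] the observation that a neuron of small bias confines its rivals to small balls. The count in Lemma 1 adapts the "last job" argument of greedy scheduling [15]. Definition 4 is modeled on persistency of excitation [16], and the scale $N^{-1/K}$ is the familiar one of quantization theory [17].

## III. Theorems and Proofs

### A. Preliminaries

Fix $N\ge2$ and a norm $\|\cdot\|$ on $\Re^K$, and let $v$ be the volume of its unit ball. The state $S(t)$ consists of the weights $\mathbf w_j(t)$ and the bias factors $b_j(t)$, with $b_j(0)>0$. The winner at step $t$ is $\eta(t)$, and only its state changes. Put

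$$e_j(t)=\|\mathbf x(t)-\mathbf w_j(t)\|,\qquad e(t)=e_{\eta(t)}(t).$$

For a stationary input, $\mu$ denotes the law of $\mathbf x(0)$. For i.i.d. inputs, we always assume that $\mathbf x(t)$ is independent of the history up to and including $S(t)$.

We use the following conditions, in which $k=\eta(t)$.

1) There is a nondecreasing $q:(0,\infty)\to(0,\infty)$ with $q(0+)=0$ such that $e_k\le q(b_i/b_k)\,e_i$ for all $i\ne k$.
2) The winner does not move away from the input: $\|\mathbf x(t)-\mathbf w_k(t+1)\|\le e(t)$.
3) We have $\triangle b_k\ge0$. For each $\rho>0$ there is $c(\rho)>0$ such that $\triangle b_k\ge c(\rho)$ whenever $e(t)>\rho$.

Every model in [1, Theorem 1] satisfies Conditions 1) and 2). Indeed, the distance in [1, eq. (19)] is a constant times an increasing multiplicative function of the norm, hence a constant times $\|\cdot\|^r$ for some $r>0$. With the bias-ratio functions $Q_{ik}$ of [1] we may then take $q=\max_{i\ne k}Q_{ik}^{1/r}$. Condition 3) holds for the FSCL1 and the DSCL. Theorem 5 treats more general increments.

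*Definition 2:* A run is *bounded* if the inputs are bounded and there are constants $D$ and $C_F$ with $e_j(t)\le D$ and $\triangle b_j(t)\le C_F$ for all $j$ and $t$. □

*Definition 3:* In the *power MBCL* with parameters $\theta>0$ and $p\ge0$, the winner minimizes $b_j^\theta e_j$ and its bias increases by $e(t)^p$ (by one if $p=0$). Its *exponent* is

$$\sigma=p+1/\theta.\qquad\square$$

The power MBCL satisfies Conditions 1) and 3) with $q(u)=u^\theta$ and $c(\rho)=\rho^p$. Rule (1) satisfies Condition 2) and keeps the weights in the convex hull of the inputs and the initial weights. Under (1), therefore, every run of a power MBCL with bounded inputs is bounded, with $C_F=D^p$.

The FSCL1 has $(\theta,p)=(1/2,0)$, so $\sigma=2$. The DSCL with distortion $\|\cdot\|^r$ has $(\theta,p)=(1/r,r)$, so $\sigma=2r$.

*Definition 4:* Given $m,L,\delta,R$, call the window $\mathbf x(t),\dots,\mathbf x(t+L-1)$ *rich* if its members have norm at most $R$ and include $m$ points at mutual distances at least $\delta$. The input sequence is *$m$-rich* if, for some $L$, $\delta>0$ and $R$, the starting times of rich windows have positive lower density. □

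For example, a finite training set with $m$ distinct points, presented in epochs in any order, is $m$-rich.

*Definition 5:* The *uncovered mass* of $\mu$ at radius $\rho$ is

$$\psi(\rho)=\inf_{Y\subset\Re^K,\ |Y|\le N-1}\mu\{\mathbf x:\operatorname{dist}(\mathbf x,Y)>\rho\}.\qquad\square$$

We use Birkhoff's ergodic theorem and Azuma's inequality [18]. The latter says that a martingale with $M_0=0$ and increments bounded by $G$ satisfies $\mathcal P(|M_t|\ge y)\le2e^{-y^2/(2tG^2)}$. In particular, $M_t/t\to0$ w.p. 1. Constants denoted by $C$ may change from line to line.

### B. The Theorems

*Theorem 1:* Let an MBCL satisfy Conditions 1)–3).

a) If the input sequence is $N$-rich, then from every initial state no neuron is underutilized. If the run is also bounded, then $f_i>0$ for every $i$.

b) If the input is stationary and ergodic and $\mu$ has at least $N$ support points, then both conclusions of a) hold w.p. 1.

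c) If the input is stationary and $\mu$ has fewer than $N$ support points, then there is an initial state from which, w.p. 1, some neuron never wins. □

*Theorem 2:* Consider a power MBCL whose run is bounded w.p. 1, with a nonrandom constant $D$. Suppose that either

i) the inputs are i.i.d., or

ii) the input is stationary and ergodic, and the displacement of the winner tends to zero w.p. 1.

Then, w.p. 1, every neuron satisfies

$$f_i\ \ge\ \sup_{\rho>0}\ \frac{\psi(\rho)}{1+(N-1)(D/\rho)^\sigma}. \tag{2}$$

In case i), for all $t$ and $\rho>0$,

$$\mathcal P\left(n_i(t)<\frac{\psi(\rho)t/2-A_i}{1+(N-1)(D/\rho)^\sigma}\right)\le e^{-\psi(\rho)t/8}, \tag{3}$$

where $A_i=(N-1)\left(1+b_i(0)D^{1/\theta}\rho^{-\sigma}\right)$. □

*Corollary 1:* Under the hypotheses of Theorem 2, if $\mu$ has a density bounded by $\phi$, then w.p. 1

$$f_i\ge\frac{N^{-1-\sigma/K}}{2+2D^\sigma(2\phi v)^{\sigma/K}}.\qquad\square$$

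*Corollary 2:* Let a power MBCL use rule (1) with a nonrandom, nonincreasing $\alpha$ such that $\sum\alpha(t)=\infty$. Let the support of $\mu$ be bounded and have at least $N$ points. Let the inputs be i.i.d., or stationary and ergodic with $\alpha(t)\to0$. Then, w.p. 1 and from every initial state, each weight approaches the convex hull of the support, and (2) holds with $D$ equal to the diameter of the support. □

The next theorem shows that these bounds are optimal.

*Theorem 3:* Fix $\theta$ and $p$, and consider the power MBCL with rule (1) and i.i.d. inputs. In a) and b), the normed space is fixed, and both $C$ and the constant $D$ of the run are independent of $N$.

a) Let $\mu$ have a bounded density and bounded support. For each $N$ there is an initial state such that, with $\alpha\equiv0$, we have $\limsup n_1(t)/t\le CN^{-1-\sigma/K}$ w.p. 1.

b) For each $N$ there is a Lipschitz density, of height at most $C$, with the following property. For every $\varepsilon>0$ there is an initial state, with weights in the support, such that for *every* learning rate schedule, $\limsup n_1(t)/t\le CN^{-1-\sigma/K}$ with probability at least $1-\varepsilon$.

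c) For any $N$ and $\varepsilon>0$, inequality (2) becomes false in some Euclidean space if its right side is multiplied by $1+\varepsilon$. □

For inputs with no statistical regularity, the exponent $\sigma$ gives an exact condition on the learning rate.

*Theorem 4:* Consider a power MBCL with rule (1) and a fixed nonincreasing sequence $\alpha$. The following are equivalent.

a) $\sum_t\alpha(t)(t+1)^{-1/\sigma}<\infty$.

b) For every initial state and every bounded input sequence with at least $N$ accumulation points, no neuron is underutilized. □

The last theorem covers general bias increments, the DECL, and unbounded inputs. In the DECL, $b_j(0)=1$, the winner $k$ minimizes $b_je_j^2$, and $\triangle b_k=b_ke_k^2/\sum_jb_j$.

*Theorem 5:*

a) Assume Condition 1), and let the inputs be i.i.d. with an atomless law. Let $\triangle b_k=F_k(\mathbf x,S)\ge0$ for the winner, where

$$\lim_{c\downarrow0}\ \sup_{k,S}\ \mu\{\mathbf x:F_k(\mathbf x,S)<c\}=0. \tag{4}$$

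Then, w.p. 1, no neuron is underutilized, and all shares are positive if the run is bounded.

b) In a bounded run of the DECL that satisfies Condition 2) and has an $(N+1)$-rich input, all shares are positive. In particular, this holds w.p. 1 for such runs on a stationary ergodic input with more than $N$ support points.

c) Let a power MBCL with $\sigma>1$ use rule (1) with MacQueen's rate [19], $\alpha(t)=1/(n_{\eta(t)}(t)+1)$. Let the input be stationary and ergodic, with at least $N$ support points and $\int\|\mathbf x\|^\sigma d\mu<\infty$. Then, w.p. 1, all shares exceed a positive constant that does not depend on the initial state. □

### C. The Proofs

We first describe the idea. A neuron $i$ with few wins has a small bias. A rival can defeat it at a distance above $\rho$ only while the rival's bias is at most a fixed multiple of $b_i$. Each such victory raises the rival's bias by a fixed amount. Distant victories of the rivals must therefore be paid for by wins of neuron $i$. On the other hand, $N-1$ rivals cannot stay close to all the inputs. They cannot do so even by moving, because a neuron that wins at a small distance moves only a little.

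The following two lemmas make these statements precise. They are proved in Appendix A.

*Lemma 1:* Assume Condition 1) and that biases never decrease. Fix a neuron $i$ and positive numbers $\rho,D,c$. Choose $\kappa>0$ with $q(1/\kappa)\le\rho/D$. Let $H(t)$ count the steps $s<t$ at which $\eta(s)\ne i$, $e(s)>\rho$, $e_i(s)\le D$, and the winner's bias increases by at least $c$. Then

$$H(t)\le(N-1)\left(1+\kappa\, b_i(t)/c\right). \tag{5}$$

□

*Lemma 2:* Assume Condition 2). Suppose that $L$ consecutive inputs include $m+1$ points at mutual distances at least $\delta$, and that at most $m$ different neurons win these inputs. Then $e(s)>\delta/(2L)$ at one of these steps. □

In a bounded run, $b_i(t)\le b_i(0)+C_Fn_i(t)$. Writing $X(t)=n_i(t)+H(t)$, we obtain from (5)

$$n_i(t)\ \ge\ \frac{X(t)-(N-1)(1+\kappa\, b_i(0)/c)}{1+(N-1)\kappa C_F/c}. \tag{6}$$

Under Condition 3) we take $c=c(\rho)$. Then $X(t)$ counts exactly the steps $s<t$ at which neuron $i$ wins or $e(s)>\rho$.

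*Proof of Theorem 1:*

*Proof of a):* Let $L,\delta,R$ be as in Definition 4, let $a>0$ be the lower density of rich windows, and put $\rho=\delta/(2L)$. By Lemma 2 with $m=N-1$, every rich window contains a win of neuron $i$ or a step with $e(s)>\rho$. Each step belongs to at most $L$ windows.

Suppose that neuron $i$ wins finitely often. Its weight and bias are then eventually constant. Hence there is a $D$ such that $e_i(s)\le D$ whenever $\|\mathbf x(s)\|\le R$. Every sufficiently late rich window contains a step counted by $H$, so $H(t)\to\infty$. This contradicts (5).

In a bounded run, the same count gives $\liminf X(t)/t\ge a/L$. Inequality (6) then gives $f_i>0$.

*Proof of b):* Suppose that $\mu$ has at least $m$ support points. Choose open balls around $m$ of them, at mutual distances at least some $\delta>0$. Each ball has positive measure, so by ergodicity it is visited w.p. 1. Taking first $L$ and then $R$ large, the window starting at time zero is rich with some probability $a>0$. By Birkhoff's theorem, rich windows have density $a$ w.p. 1. The input is thus $m$-rich, with nonrandom $L,\delta,R,a$. Take $m=N$ and apply a).

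*Proof of c):* Place $\mathbf w_2,\dots,\mathbf w_N$ so that they occupy every support point, and place $\mathbf w_1$ outside the support. Each input is at distance zero from some weight, so Condition 1) forces $e(t)=0$. The winner is therefore not neuron 1, and by Condition 2) it does not move. The claim follows by induction. □

*Proof of Theorem 2:* Take $\kappa=(D/\rho)^{1/\theta}$, $c=\rho^p$ and $C_F=D^p$. Inequality (6) becomes

$$n_i(t)\ge\frac{X(t)-A_i}{1+(N-1)(D/\rho)^\sigma}. \tag{7}$$

A step is counted by $X$ whenever the input is farther than $\rho$ from all $\mathbf w_j$ with $j\ne i$. It suffices to prove (2) for each fixed $\rho$, since the supremum is approached along a nonrandom sequence.

*Case i):* Given the history, each step is counted with probability at least $\psi=\psi(\rho)$. Azuma's inequality gives $\liminf X(t)/t\ge\psi$ w.p. 1, which proves (2). Successive conditioning gives

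$$E\,e^{-X(t)}\le e^{-(1-1/e)\psi t}.$$

Markov's inequality now yields $\mathcal P(X(t)<\psi t/2)\le e^{-\psi t/8}$. With (7), this proves (3).

*Case ii):* The weights stay in a fixed bounded set. Fix $0<\xi<\rho/2$. Choose a finite family $\mathcal Y$ of $(N-1)$-tuples such that every tuple from that set is within $\xi$, member by member, of a tuple in $\mathcal Y$. Define

$$Z_L(s)=\min_{Y\in\mathcal Y}\frac1L\,\#\{u\in[s,s+L):\operatorname{dist}(\mathbf x(u),Y)>\rho\}.$$

Birkhoff's theorem and bounded convergence give $\lim_{L\to\infty}E\,Z_L(0)\ge\psi(\rho)$.

Fix $L$. Since the displacements tend to zero, for all large $s$ the weights other than $\mathbf w_i$ stay within $2\xi$ of a single $Y\in\mathcal Y$ throughout $[s,s+L)$. Let $X'$ be the count $X$ for the radius $\rho-2\xi$. At least $LZ_L(s)$ steps of this window are counted by $X'$. Summing over $s$ and applying Birkhoff's theorem to the sequence $Z_L(s)$, we get

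$$\liminf_{t\to\infty}X'(t)/t\ge E\,Z_L(0).$$

Apply (7) with radius $\rho-2\xi$. Letting $L\to\infty$ and then $\xi\to0$ proves (2). □

*Proof of Corollary 1:* For $\rho=(2\phi vN)^{-1/K}$, any $N-1$ balls of radius $\rho$ have total mass at most $1/2$. Hence $\psi(\rho)\ge1/2$. Substitute this in (2). □

*Proof of Corollary 2:* By Theorem 1, w.p. 1 there are $a>0$ and $C$ such that $n_i(t)\ge at-C$ for all $t$. Since $\alpha$ is nonincreasing, summation by parts gives

$$\sum_{t<T,\ \eta(t)=i}\alpha(t)\ \ge\ a\sum_{t<T}\alpha(t)-C\alpha(0)\ \longrightarrow\ \infty.$$

Each win multiplies the distance from $\mathbf w_i$ to the convex hull of the support by at most $1-\alpha(t)$. This distance therefore tends to zero.

If $D$ exceeds the diameter of the support, it follows that $e_j(t)\le D$ for all $j$ and all large $t$. The finitely many earlier steps change only the additive constant in (7), and the lower bounds on $X$ are unaffected. Hence (2) holds for this $D$. Let $D$ decrease to the diameter. □

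*Proof of Theorem 4:*

*Proof that a) implies b):* The run is bounded. Suppose that neuron $i$ is underutilized, so that $b_i$ is bounded. Lemma 1, with $\kappa=(D/\rho)^{1/\theta}$ and $c=\rho^p$, gives

$$\#\{t:e(t)>\rho\}\le C\rho^{-\sigma}\qquad(0<\rho\le D).$$

Thus $e(t)\to0$, and the $\ell$th largest value of $e$ is at most $C\ell^{-1/\sigma}$. Since $\alpha$ is nonincreasing, the rearrangement inequality gives

$$\sum_t\alpha(t)e(t)\le C\sum_t\alpha(t)(t+1)^{-1/\sigma}<\infty.$$

The left side is the total distance traveled by the weights, so every weight converges. Since $e(t)\to0$ and neuron $i$ eventually stops winning, each accumulation point of the input is the limit of one of the other $N-1$ weights. This is a contradiction.

*Proof that b) implies a):* Suppose that the series diverges. Fix a unit vector $\mathbf u$, and let $\mathbf w_1(0)=\mathbf 0$ and $b_j(0)=1$ for all $j$. Present the inputs

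$$\mathbf x(t)=\mathbf w_1(t)\pm(t+1)^{-1/\sigma}\mathbf u.$$

Start with the plus sign. Reverse the sign whenever $\mathbf w_1$ passes the end of the segment $[0,1]\mathbf u$ toward which it is moving.

As long as neuron 1 wins, the inputs lie in $[-2,3]\mathbf u$. Since $p<\sigma$, we also have $b_1(t)\le C(t+1)^{1-p/\sigma}$. The identity $\theta(1-p/\sigma)=1/\sigma$ then gives $b_1^\theta e_1\le C^\theta$. Place the other weights farther than $C^\theta$ from $[-2,3]\mathbf u$. By induction, they never win.

The steps of $\mathbf w_1$ tend to zero and have a divergent sum, so it crosses $[0,1]\mathbf u$ infinitely often. Every point of this segment is an accumulation point of the input, and b) fails. □

Theorems 3 and 5 are proved in Appendices B and C.

### D. Discussions

Some uniformity such as Condition 3) or (4) is necessary. Condition 4 of [1, Theorem 1] asks only that the increment be bounded, nonnegative, and have finitely many zeros in $\mathbf x$ at each state. As literally stated, that theorem admits the following counterexample.

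Take $K=1$, $N=2$, any Lipschitz density supported on $[0,1]$, and $\alpha\equiv0$. Let $w_1=1/2$, $w_2=10$ and $b_1(0)=b_2(0)=1$, and let the winner minimize $b_je_j^2$. Put $F_2=1$. Put $F_1=(2-b_1)/2$ when $b_1<2$, and $F_1=1$ otherwise. All hypotheses of that theorem hold. Nevertheless $b_1<2$ at all times, so

$$b_1e_1^2\le1/2<81\le b_2e_2^2,$$

and neuron 2 never wins. The gap is in the proof of [1, eq. (32)], where increments that are positive w.p. 1 are taken to have a divergent sum. Theorem 5a) recovers the intended result in a stronger form, and Theorem 1 confirms the conclusions of [1] for the FSCL1 and the DSCL.

No such result can hold for the FSCL2. In this rule the squared distance is multiplied by $b_j^{\beta\exp(-t/T)}$, where $\beta,T>0$ and the win counter satisfies $1\le b_j\le t+1$. The multiplier lies between $1$ and

$$M=\sup_{t\ge0}\,(t+1)^{\beta\exp(-t/T)}<\infty.$$

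Suppose that the inputs and one initial weight lie in a convex set of diameter $\Delta$. Under (1), that weight stays in the set. A neuron that starts farther than $\Delta\sqrt M$ from the set never wins.

For bounded densities on a bounded region, Corollary 1 and Theorem 3 show that the worst-case share has order $N^{-1-2/K}$ for the FSCL1 and $N^{-1-2r/K}$ for the DSCL. Both are below the equal share $1/N$. Corollary 1 also gives a remedy: with $p=0$ and $\theta\ge\log N$, every share is at least a constant multiple of $1/N$.

Our results have limits. We do not prove that the weights or the ratios $n_i(t)/t$ converge. Theorem 3a) treats every fixed bounded density of bounded support but freezes the weights, as the class in [1] permits. Theorem 3b) allows any learning rate but lets the density depend on $N$. We do not know whether a fixed density combined with a nonsummable learning rate always gives a better order.

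## IV. Conclusions

Under Conditions 1)–3), an MBCL utilizes all $N$ neurons on a stationary ergodic input, from every initial state, exactly when the input law has at least $N$ support points. In bounded runs each neuron then wins a positive fraction of the inputs. For the power MBCL, the single exponent $\sigma=p+1/\theta$ gives both the optimal worst-case order of this fraction over bounded densities and the exact condition on nonincreasing learning rates for bounded inputs with at least $N$ accumulation points. Finding the optimal order for the DECL is a natural next problem.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* Let neuron $k\ne i$ win at a counted step $s<t$. Condition 1) gives

$$\rho<q\big(b_i(s)/b_k(s)\big)D.$$

Since $q$ is nondecreasing and $q(1/\kappa)\le\rho/D$, it follows that $b_k(s)<\kappa b_i(s)\le\kappa b_i(t)$.

Suppose that neuron $k$ wins $\ell\ge1$ counted steps before time $t$. Just before the last of them, its bias is at least $(\ell-1)c$. Hence $\ell\le1+\kappa b_i(t)/c$. Sum over $k\ne i$. □

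*Proof of Lemma 2:* Put $\rho=\delta/(2L)$, and suppose that $e(s)\le\rho$ throughout the window. By Condition 2), each step moves the winner by at most $2\rho$. Two of the $m+1$ separated points, say $\mathbf x(s)$ and $\mathbf x(s')$ with $s<s'$, have the same winner $k$. Therefore

$$
\begin{aligned}
\delta&\le\|\mathbf x(s)-\mathbf w_k(s+1)\|+\|\mathbf w_k(s+1)-\mathbf w_k(s')\|+\|\mathbf w_k(s')-\mathbf x(s')\|\\
&\le\rho+2\rho(s'-s-1)+\rho\ <\ 2L\rho=\delta,
\end{aligned}
$$

which is impossible. □

## Appendix B: Proof of Theorem 3

*Proof of a):* Let the density be bounded by $\phi$, and let the support have diameter $\Delta$. Put $h=3\Delta(N-1)^{-1/K}$. The support can be covered by $N-1$ balls of radius $h$ centered in it. Indeed, one ball suffices if $h\ge\Delta$. Otherwise, comparing volumes shows that a maximal $h$-separated subset has at most $(3\Delta/h)^K=N-1$ points.

Place $\mathbf w_2,\dots,\mathbf w_N$ at the centers, and place $\mathbf w_1$ at distance one from the support. We may take $D=\Delta+1$. Write $\bar b(t)=\max_{j\ge2}b_j(t)$.

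If neuron $j\ge2$ wins at a distance above $2^\theta h$, comparison with a center within $h$ of the input gives $b_j<\bar b/2$. Considering the last such win before time $t$, we obtain

$$b_j(t)\le b_j(0)+\tfrac12\bar b(t)+D^p+(2^\theta h)^p\,\#\{s<t:\|\mathbf x(s)-\mathbf w_j\|\le2^\theta h\}.$$

Maximizing over $j$ and using the law of large numbers gives

$$\limsup\bar b(t)/t\le2\phi v(2^\theta h)^{p+K}.$$

Neuron 1 can win only when $b_1\le h^{1/\theta}\bar b$, and each of its wins adds at least one to $b_1$. Hence $n_1(t)\le1+h^{1/\theta}\bar b(t)$. This gives $\limsup n_1(t)/t\le Ch^{\sigma+K}\le CN^{-1-\sigma/K}$.

*Proof of b):* Let $\nu$ be the probability law with density proportional to $(1-\|\mathbf x\|)_+$. Define

$$g=\min_{\|\mathbf w\|\le1}\int\|\mathbf x-\mathbf w\|^pd\nu>0,\qquad G=2^p,\qquad\lambda=4G/g,$$

$$\Lambda=2\lambda^\theta+4,\qquad h=N^{-1/K}/\Lambda.$$

By comparing volumes, the unit ball contains points $\mathbf z_2,\dots,\mathbf z_N$ at mutual distances at least $N^{-1/K}=\Lambda h$. Choose $\mathbf z_1$ with $\|\mathbf z_1\|=\Lambda$. Let $V_j$ be the closed ball with center $\mathbf z_j$ and radius $r_j$, where $r_1=1$ and $r_j=h$ for $j\ge2$. The small balls are at least $(\Lambda-2)h$ apart, and each is at least $\Lambda-3$ from $V_1$.

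Let $\mu$ place a scaled copy of $\nu$ on $V_j$ with mass $\pi_j$, where

$$\pi_j=\frac1{N-1+h^\sigma}\quad(j\ge2),\qquad\pi_1=h^\sigma\pi_2.$$

The density is Lipschitz. Its height and the diameter of its support are bounded independently of $N$. Put $\beta_j=\pi_jr_j^p$, so that $(\beta_1/\beta_j)^\theta=h$ for $j\ge2$. Start from $\mathbf w_j(0)=\mathbf z_j$ and $b_j(0)=g\beta_jt_0$, with $t_0$ chosen below.

Consider the auxiliary process in which every input from $V_j$ is awarded to neuron $j$. By convexity, $\mathbf w_j$ stays in $V_j$. The increment of $b_j$ lies in $[0,G]$ and has conditional mean in $[g\beta_j,G\beta_j]$. By Azuma's inequality, the bounds

$$\tfrac12g\beta_j(t+t_0)\le b_j(t)\le2G\beta_j(t+t_0) \tag{8}$$

fail at a given time $t$ with probability at most $2\exp(-g^2\beta_j^2(t+t_0)/(8G^2))$. For large $t_0$, the sum of these probabilities over $t$ and $j$ is below $\varepsilon$, whatever the learning rates.

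Suppose that (8) always holds. Then $b_j/b_k\le\lambda\beta_j/\beta_k$. For an input in $V_j$ and a rival $k\ne j$, we have $e_j\le2r_j$, and hence

$$
(b_j/b_k)^\theta e_j\le
\begin{cases}
2\lambda^\theta h<(\Lambda-2)h, & j,k\ge2,\\
2\lambda^\theta<\Lambda-3, & k=1,\\
2\lambda^\theta h<\Lambda-3, & j=1.
\end{cases}
$$

In each case the right side is at most $e_k$, so neuron $j$ is the unique true winner. By induction the MBCL coincides with the auxiliary process. Consequently,

$$n_1(t)/t\to\pi_1\le h^\sigma/(N-1)\le CN^{-1-\sigma/K}.$$

*Proof of c):* Fix $0<\rho<D$ and an orthonormal basis $\mathbf u_1,\dots,\mathbf u_K$. Let $\mu$ be uniform on $\rho\mathbf u_1,\dots,\rho\mathbf u_{K-1}$. Take $\alpha\equiv0$ and

$$\mathbf w_1=\sqrt{D^2-\rho^2}\,\mathbf u_K,\qquad\mathbf w_2=\dots=\mathbf w_N=\mathbf 0.$$

At every step, $e_1=D$ and $e_j=\rho$ for $j\ge2$. The competition is then a divisor method of apportionment [20]. The smallest of the numbers $b_je_j^{1/\theta}$ is selected and increased by $e_j^\sigma$. The differences of these numbers stay bounded, so $n_1D^\sigma-n_j\rho^\sigma$ is bounded and

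$$f_1=\frac1{1+(N-1)(D/\rho)^\sigma}.$$

Suppose that a ball of radius $\rho'<\rho$ contains $\ell$ support points. Their mean squared distance to their centroid is $\rho^2(1-1/\ell)$, and this is at most $\rho'^2$. Thus $\ell\le\rho^2/(\rho^2-\rho'^2)$, and so $\psi(\rho')\to1$ as $K\to\infty$. Taking $\rho'$ close to $\rho$ and then $K$ large makes the right side of (2) arbitrarily close to $f_1$. □

## Appendix C: Proof of Theorem 5

*Proof of a):* We have $\sup_{\mathbf w}\mu\{\|\mathbf x-\mathbf w\|\le\rho\}\to0$ as $\rho\to0$. Otherwise the centers of shrinking balls of mass bounded below would accumulate at an atom.

Together with (4), this lets us choose $\rho,c,R$ such that, given the history, the following event has probability at least $1/2$: the input has norm at most $R$, it is farther than $\rho$ from every weight, and $\min_kF_k(\mathbf x,S)\ge c$. By Azuma's inequality, such steps have lower density at least $1/2$ w.p. 1.

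If neuron $i$ were underutilized, all late steps of this kind would be counted by $H$ for a suitable $D$, contradicting (5). In a bounded run they are all counted by $X$, and (6) gives $f_i>0$.

*Proof of b):* Put $B(t)=\sum_jb_j(t)$ and $m(t)=\min_jb_j(t)\ge1$. The winner $k$ satisfies $b_ke_k^2\le mD^2$. Hence $B\,\triangle B\le mD^2$ and $\triangle B\le D^2$, so that

$$\triangle(B^2)\le(2D^2+D^4)m.$$

Since $m$ is nondecreasing, there is a constant $C_1$ with

$$B(t)\le C_1\sqrt{t\,m(t)}\qquad(t\ge1). \tag{9}$$

By Lemma 2, applied to all $N$ neurons, there is $\rho>0$ such that the steps with $e(s)>\rho$ have positive lower density. We can therefore fix an integer $J\ge2$ such that $[T,JT)$ contains at least $T$ of these steps for all large $T$.

Some neuron wins at least $T/N$ of them. Its bias at time $T$ is at least $m(T)$, and each of these wins multiplies it by at least $1+\rho^2/B(JT)$. Just before the last of them, its bias is at most $(D/\rho)^2m(JT)$. For $B\ge1$, concavity gives $\log(1+\rho^2/B)\ge B^{-1}\log(1+\rho^2)$. With (9), we obtain

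$$\log\frac{m(JT)}{m(T)}\ \ge\ \frac{(T/N-1)\log(1+\rho^2)}{C_1\sqrt{JT\,m(JT)}}-2\log\frac D\rho.$$

There is thus an $\varepsilon>0$ such that, for all large $T$, the inequality $m(JT)<\varepsilon JT$ implies $m(JT)\ge2J\,m(T)$. The numbers $y_\ell=m(J^\ell)/J^\ell$ then satisfy $y_{\ell+1}\ge\min(\varepsilon,2y_\ell)$ for large $\ell$. Hence $y_\ell\ge\varepsilon$ eventually, and $\liminf m(t)/t\ge\varepsilon/J$.

Finally, $m(t)\le b_i(t)\le1+D^2n_i(t)$, so $f_i>0$. The ergodic case follows from the proof of Theorem 1b), applied with $N+1$ support points.

*Proof of c):* Let $L,\delta,R,a$ be the nonrandom constants in the proof of Theorem 1b), and put $\rho=\delta/(2L)$. Constants $C$ below are nonrandom and independent of the initial state.

Fix $i$ and write $n=n_i(t)$, which tends to infinity by Theorem 1. Let $\mathbf y_1,\dots,\mathbf y_n$ be the inputs won by neuron $i$, and let $\bar{\mathbf y}_\ell$ be the mean of the first $\ell$ of them. Put

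$$U=U(t)=\sum_{\ell\le n}(1+\|\mathbf y_\ell\|^\sigma)\ge n.$$

We have $\mathbf w_i(t)=\bar{\mathbf y}_n$, so Jensen's inequality gives $\|\mathbf w_i(t)\|\le(U/n)^{1/\sigma}$. Hardy's inequality [21, Theorem 326] gives

$$\sum_{\ell\le n}\|\bar{\mathbf y}_\ell\|^\sigma\le\left(\frac\sigma{\sigma-1}\right)^\sigma\sum_{\ell\le n}\|\mathbf y_\ell\|^\sigma.$$

Therefore $\sum_{\ell=2}^n\|\mathbf y_\ell-\bar{\mathbf y}_{\ell-1}\|^\sigma\le CU$. By Hölder's inequality, for all large $t$,

$$b_i(t)\le Cn^{1-p/\sigma}U^{p/\sigma}.$$

Here the initial bias and the first increment have been absorbed, since $n^{1-p/\sigma}U^{p/\sigma}\ge n\to\infty$.

When $\|\mathbf x(t)\|\le R$, we have $e_i(t)\le(R+1)(U/n)^{1/\sigma}$. Because $\sigma=p+1/\theta$, the powers of $n$ cancel and

$$b_i(t)\,e_i(t)^{1/\theta}\le CU(t).$$

A rival that wins such a late step at a distance above $\rho$ therefore has bias at most $CU(t)\rho^{-1/\theta}$, and it gains at least $\rho^p$. Since $U$ is nondecreasing, the count in Lemma 1 shows that at most $CU(t)$ such steps occur before time $t$. Lemma 2 now gives

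$$at/L-o(t)\le n_i(t)+CU(t).$$

Hence $\liminf U(t)/t\ge c_1$ for a constant $c_1>0$ independent of the initial state.

Choose $R'$ such that $\int_{\|\mathbf x\|>R'}(1+\|\mathbf x\|^\sigma)\,d\mu\le c_1/2$. By Birkhoff's theorem,

$$U(t)\le(1+R'^\sigma)\,n_i(t)+c_1t/2+o(t).$$

It follows that $f_i\ge c_1/(2+2R'^\sigma)$. □
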